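\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks
\begin{document}

\title{Device-independent logarithmic negativity is uncomputable\\ and depends on the model of locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

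\begin{abstract}
The logarithmic negativity owes much of its popularity to being easy to compute. Wang and Wilde placed it in the family of $\alpha$-logarithmic negativities and asked for a version of this family for von Neumann algebras. In this paper, we define such a version and show that tensor-product models cannot reproduce it. For all $\varepsilon,L>0$, we construct a bipartite Bell correlation that has a finite-dimensional realization and two further properties. It arises from a commuting-operator state whose $\alpha$-logarithmic negativities are all at most $\varepsilon$, and every state on a tensor product of Hilbert spaces that reproduces it closely enough has logarithmic negativity at least $L$. Hence the semi-definite hierarchy of Moroder \textit{et al.}\ does not always converge to the least negativity of a tensor-product realization. We also prove that no algorithm approximates this least logarithmic negativity to any fixed additive error, when the numbers of settings and outcomes are part of the input, even if a finite-dimensional realization is promised. For devices with trusted quantum inputs, the separation and the undecidability hold between a positive partial transpose (PPT) and $L$ ebits of distillable entanglement. The proofs combine $\mathrm{MIP}^{*}=\mathrm{RE}$ with an encoding of Bell correlations in PPT states. Finally, we construct a PPT state of two $\mathrm{II}_{1}$ factors that is not continuous for the minimal tensor norm, and with it a PPT channel that is not nuclear.
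\end{abstract}

\maketitle

\section{Introduction}

Few entanglement measures can be evaluated in practice. The best known exception is the logarithmic negativity \cite{VW02,P05},
\begin{equation}
E_{N}(\rho)\equiv\log\Vert\rho^{\Gamma}\Vert_{1},
\end{equation}
where $\Gamma$ is the partial transpose on Bob's system and logarithms are in base two. Wang and Wilde \cite{WW19} showed that it is the smallest member of an ordered family of entanglement monotones, the $\alpha$-logarithmic negativities
\begin{equation}
E_{N}^{\alpha}(\rho)\equiv\inf_{\sigma\in\operatorname{PPT}}\log\left\Vert\sigma^{\frac{1-\alpha}{2\alpha}}\rho^{\Gamma}\sigma^{\frac{1-\alpha}{2\alpha}}\right\Vert_{\alpha},\qquad\alpha\in[1,\infty].
\label{eq:alpha}
\end{equation}
Here $\operatorname{PPT}$ is the set of states with a positive partial transpose. The largest member is the $\kappa$-entanglement \cite{WW20},
\begin{equation}
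E_{N}^{\infty}(\rho)=E_{\kappa}(\rho)\equiv\log\min\{\Tr[S]:-S^{\Gamma}\leq\rho^{\Gamma}\leq S^{\Gamma},\ S\geq0\}.
\label{eq:kappa}
\end{equation}
Every member can be found by convex optimization. The regularization of $E_{\kappa}$ is the exact entanglement cost under PPT operations, and even this limit is efficiently computable \cite{LMR25,MSL26}.

These facts concern a density matrix of known, finite size. There are two standard settings in which no such matrix is available. In the algebraic setting, Alice and Bob are described by commuting von Neumann algebras, and the Hilbert space need not factorize. The PPT condition \cite{VerchWerner05} and several entanglement measures \cite{HS18,LSSW24} have been studied there. Extending \eqref{eq:alpha} to this setting is the first open problem raised in \cite{WW19}.

In the device-independent setting, one knows only the statistics of a Bell experiment and asks how much entanglement is needed to explain them. Moroder \textit{et al.}\ \cite{MBLHG13} introduced a hierarchy of semi-definite programs that bounds the required negativity from below. Related bounds are known for steering \cite{Pusey13}, for devices with trusted quantum inputs \cite{B12,RMVLT18}, and for distillable entanglement \cite{AB19}. The constraints of the hierarchy use only that Alice's operators commute with Bob's, and so the two settings lead to the same questions. Do commuting operators and tensor products require the same negativity to explain given statistics? And is the required negativity still computable?

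\textit{In this paper, we show that the answer to both questions is no, by an arbitrarily large margin and for every }$\alpha$\textit{, even for statistics that have a finite-dimensional realization}. Our results are as follows.

\begin{enumerate}
\item For all $\varepsilon,L>0$, some such Bell correlation has a commuting-operator realization with $E_{N}^{\infty}\leq\varepsilon$, while every tensor-product realization of it, or of any sufficiently close correlation, has $E_{N}\geq L$. When the size of the experiment is part of the input, no algorithm separates the correlations that need at most $\varepsilon$ in finite dimensions from those that need at least $L$ (Theorem~\ref{thm:bell}).

\item If the devices receive trusted quantum inputs, then the same holds with a PPT state on one side and $L$ ebits of distillable entanglement on the other (Theorem~\ref{thm:mdi}).

\item There are PPT states of two $\mathrm{II}_{1}$ factors that are not continuous for the minimal tensor norm (Theorem~\ref{thm:spatial}).
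\end{enumerate}

The first two results use the theorem $\mathrm{MIP}^{*}=\mathrm{RE}$ \cite{JNVWY20}, but they are not instances of it. That theorem provides correlations with no tensor-product realization at all, and it gives no bound on the negativity of their commuting-operator realizations. Our correlations are realizable in both models, and the disagreement concerns only the amount of entanglement.

The main idea is to remove Bob from a Bell experiment by measuring his system in advance. His question is stored as the label of a maximally entangled state, and his answer is stored in a data-hiding state. Since Alice's system is independent of the question, the maximally entangled states average to a separable state, and a little noise makes the total state PPT. Conversely, if a tensor-product model produces the same records, then one of two things happens. Either Alice's system knows little about the question, and Bob can be put back as a player who wins the original game with appreciable probability. Or it knows a great deal, and this knowledge unlocks distillable entanglement.

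We remark that several tools are borrowed. Unlocking entanglement by revealing a label is the mechanism of Smolin's state \cite{S01}. Data hiding originates in \cite{DLT02}. Our hiding operator, and the use of separable noise to repair a partial transpose, come from the theory of PPT private states \cite{HHHO05,HPHH08}. We remove trusted registers by means of quantum inputs \cite{B12}, self-testing of real measurements \cite{MY04,CMV24}, and a shared reference qubit \cite{MMG09}. Quantum inputs were combined with self-testing, for four parties, in \cite{BSCA18}. We prove the two-party statements that we need.

The rest of the paper proceeds as follows. Section~\ref{sec:def} defines the $\alpha$-logarithmic negativity for commuting algebras. Section~\ref{sec:encoding} gives the encoding, and Section~\ref{sec:blackbox} turns it into black-box experiments. Section~\ref{sec:main} proves separation and uncomputability. Section~\ref{sec:spatial} treats the minimal tensor norm, and Section~\ref{sec:conclusion} closes with open questions.

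\section{$\alpha$-Logarithmic negativity for commuting algebras}
\label{sec:def}

We write $\cL(Q)$ for the matrix algebra of a finite-dimensional register $Q$, $\Phi_{D}$ for the standard maximally entangled state of Schmidt rank $D$, and $\re X$ for the entrywise real part of a matrix $X$. The abbreviations CP and UCP mean completely positive and unital completely positive.

A \textit{bipartite state} $\omega=(\cM,\cN,\Omega)$ consists of two commuting von Neumann algebras on a Hilbert space and a unit vector. We write $\omega(z)=\langle\Omega|z|\Omega\rangle$. It is a \textit{tensor state} if $\cM=B(\cH_{A})$ and $\cN=B(\cH_{B})$ act on $\cH_{A}\otimes\cH_{B}\otimes\cH_{E}$. Thus a tensor state is a purified density operator on $\cH_{A}\otimes\cH_{B}$. It is \textit{finite-dimensional} if $\cH_{A}$ and $\cH_{B}$ are. Following \cite{VerchWerner05}, we call $\omega$ PPT if
\begin{equation}
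\sum_{i,j}\omega(a_{i}^{\dag}a_{j}\,b_{j}^{\dag}b_{i})\geq0
\label{eq:ppt}
\end{equation}
for all finite families $a_{i}\in\cM$ and $b_{i}\in\cN$. If $\cN$ has a transposition, meaning a $*$-preserving linear anti-automorphism, then \eqref{eq:ppt} says that the partially transposed functional is positive on the algebraic tensor product $\cM\odot\cN$.

A \textit{compression} of $\omega$ is a finite-dimensional density operator $\rho$ given by $\Tr[\rho(u\otimes v)]=\omega(\theta(u)\theta'(v))$, where $\theta$ and $\theta'$ are UCP maps from matrix algebras into $\cM$ and $\cN$. In other words, it is the output of local channels.

\begin{definition}[$\alpha$-logarithmic negativity of commuting algebras]
\label{def:neg}
For $\alpha\in[1,\infty]$, we set
\begin{equation}
E_{N}^{\alpha}(\omega)\equiv\sup_{\rho}E_{N}^{\alpha}(\rho),\qquad
I_{c}(\omega)\equiv\sup_{\rho}\left[H(A)_{\rho}-H(AB)_{\rho}\right],
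\end{equation}
where both suprema are over the compressions of $\omega$. We write $E_{N}\equiv E_{N}^{1}$.
\end{definition}

By the hashing inequality \cite{DW05}, $I_{c}$ is a lower bound on distillable entanglement.

\begin{proposition}
\label{prop:basic}
Let $\omega$ be a bipartite state, and let $1\leq\alpha\leq\beta\leq\infty$.
\begin{enumerate}
\item $E_{N}^{\alpha}$ does not increase under local channels, and it agrees with \eqref{eq:alpha} on finite-dimensional states.
\item $I_{c}(\omega)\leq E_{N}(\omega)\leq E_{N}^{\alpha}(\omega)\leq E_{N}^{\beta}(\omega)$.
\item $E_{N}^{\alpha}(\omega)=0$ if and only if $\omega$ is PPT.
\item If $\omega=(1+t)\omega_{+}-t\omega_{-}$ on $\cM\odot\cN$, with $t\geq0$ and PPT states $\omega_{\pm}$, then $E_{N}^{\alpha}(\omega)\leq\log(1+2t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two claims follow from the monotonicity and ordering results of \cite{WW19}, together with the fact that $E_{N}$ bounds distillable entanglement from above \cite{VW02}.

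For the third, \eqref{eq:ppt} says that every moment matrix $\chi_{ik,jl}=\omega(a_{i}^{\dag}a_{j}b_{k}^{\dag}b_{l})$ has a positive partial transpose. A CP map on a matrix algebra has the form $\theta(|i\rangle\langle j|)=\sum_{s}a_{si}^{\dag}a_{sj}$, and so the transpose of a compression is a sum of moment matrices. Conversely, a rescaled moment matrix is a block of the transpose of a compression, because a CP map of norm at most one becomes unital after adding one dimension. Hence $\omega$ is PPT exactly when all of its compressions are, and faithfulness \cite{WW19} applies.

For the fourth, every compression has the form $(1+t)\rho_{+}-t\rho_{-}$ with $\rho_{\pm}\in\operatorname{PPT}$. Then $S=(1+t)\rho_{+}+t\rho_{-}$ is feasible in \eqref{eq:kappa}.
\end{proof}

\begin{remark}
Definition~\ref{def:neg} is the smallest extension of \eqref{eq:alpha} that is monotone under local channels. Our lower bounds therefore hold for every such extension. Our upper bounds for commuting algebras use only the fourth claim above.
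\end{remark}

We consider two kinds of experimental \textit{data}, always with finitely many settings and outcomes. A state $\omega$ \textit{realizes} a Bell correlation $p$ if $p(a,b|x,y)=\omega(A_{a}^{x}B_{b}^{y})$ for some POVMs in $\cM$ and $\cN$. If the devices instead receive trusted finite-dimensional quantum inputs $S_{A}$ and $S_{B}$ \cite{B12}, then their statistics form a \textit{joint POVM} $M=\{M_{o,o'}\}$ on $S_{A}S_{B}$. The state $\omega$ realizes $M$ if
\begin{equation}
M_{o,o'}=(\id_{S_{A}S_{B}}\otimes\,\omega)(A_{o}B_{o'})
\end{equation}
for some POVMs $\{A_{o}\}\subset\cL(S_{A})\otimes\cM$ and $\{B_{o'}\}\subset\cL(S_{B})\otimes\cN$. Data are \textit{rational} if all of their entries are.

\begin{definition}[Certification]
\label{def:certify}
Let $E$ be $E_{N}$ or $I_{c}$. Given data \emph{certify} $E\geq L$ if there is a $\delta>0$ such that every tensor state $\omega$ realizing data within distance $\delta$ of them satisfies $E(\omega)\geq L$.
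\end{definition}

\section{Encoding a Bell correlation in a PPT state}
\label{sec:encoding}

\subsection{Assemblages}

We first work in an intermediate model. Alice and Bob each hand over a finite-dimensional register, and only afterwards is Alice asked a question.

An \textit{assemblage} on $Q_{A}Q_{B}$ is a finite family $\sigma=\{\sigma_{a|x}\}$ of positive semi-definite operators such that $\sum_{a}\sigma_{a|x}$ is a density operator independent of $x$.

\begin{definition}
\label{def:generate}
A bipartite state $\omega$ \emph{generates} $\sigma$ if
\begin{equation}
\Tr[\sigma_{a|x}(u\otimes v)]=\omega(\theta_{a|x}(u)\theta'(v)),
\end{equation}
where $\theta':\cL(Q_{B})\rightarrow\cN$ is UCP, each $\theta_{a|x}:\cL(Q_{A})\rightarrow\cM$ is CP, and $\theta\equiv\sum_{a}\theta_{a|x}$ is unital and independent of $x$.
\end{definition}

We use three standard facts about this notion.

(F1) Every assemblage is generated by a finite-dimensional state. Indeed, give Alice both $Q_{A}$ and a system purifying $\sum_{a}\sigma_{a|x}$. Every decomposition of a density operator is induced by a POVM on a purifying system \cite{HJW93}.

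(F2) If a tensor state generates $\sigma$, then local channels convert it to a density operator $\rho$ on $CQ_{A}Q_{B}$, with $C$ held by Alice, such that $\sigma_{a|x}=\Tr_{C}[P_{a}^{x}\rho]$ for some POVMs $P^{x}$ on $C$. This follows from the Stinespring dilation of $\theta$ and the Radon--Nikodym theorem for CP maps \cite{A69}.

(F3) When deducing from given data that $\omega$ generates an assemblage, we may assume that $\omega$ is faithful on $\cM$ and on $\cN$. Indeed, cutting each algebra and its POVMs by the support projection of $\omega$ leaves the data unchanged. Maps into the smaller algebras are then completed by scalar-valued maps times the complementary projections. Under this assumption, $z\Omega=0$ implies $z=0$ whenever $z$ lies in $\cM$ or in $\cN$.

\subsection{The encoding}

Let $d\geq4$ be a power of four, and label a basis of $\mathbb{C}^{d}$ by bit strings. On $\mathbb{C}^{d}\otimes\mathbb{C}^{d}$, define the twisted swap \cite{HPHH08} and a diagonal projection:
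\begin{equation}
W\equiv\sum_{i,j}(-1)^{i\cdot j}|ij\rangle\langle ji|,\qquad\Pi_{=}\equiv\sum_{i}\proj{ii}.
\label{eq:W}
\end{equation}
Then $W$ is real, symmetric, and traceless, and $W^{2}=I$. Its partial transpose is a Hadamard matrix on the range of $\Pi_{=}$, so that
\begin{equation}
|W^{\Gamma}|=\sqrt{d}\,\Pi_{=}.
\label{eq:WGamma}
\end{equation}
Let $R_{A}R_{B}$ consist of $\ell$ such pairs, and let $\pi$ be its maximally mixed state. For $b\in\{0,1\}^{\ell}$, set
\begin{equation}
\eta_{b}\equiv\bigotimes_{i=1}^{\ell}\frac{I+(-1)^{b_{i}}W}{d^{2}},\qquad
\Delta\equiv\left(\frac{I+\sqrt{d}\,\Pi_{=}}{d^{2}}\right)^{\otimes\ell}-\pi.
\end{equation}
Measuring the $\ell$ copies of $W$ on the state $\eta_{b}$ reveals $b$. On the other hand, expanding the tensor products and using \eqref{eq:WGamma} term by term gives
\begin{equation}
-\Delta\leq\eta_{b}^{\Gamma}-\pi\leq\Delta,\qquad\Delta^{\Gamma}=\Delta,\qquad\Tr[\Delta]=(1+d^{-1/2})^{\ell}-1.
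\label{eq:hiding}
\end{equation}

Next let $n=2^{r}$ with $r\geq1$. On a pair $Y_{A}Y_{B}$ of $r$-qubit registers, let $\Phi^{y}$ be the projection onto $n^{-1/2}\sum_{j}(-1)^{j\cdot y}|jj\rangle$, for $y\in\{0,1\}^{r}$. If both halves of $\Phi^{y}$ are measured in the computational basis, the outcomes agree. If both are measured in the Hadamard basis, the outcomes sum to $y$ modulo two. Moreover,
\begin{equation}
-I/n\leq(\Phi^{y})^{\Gamma}\leq I/n,\qquad\sum_{y}(\Phi^{y})^{\Gamma}=\sum_{j}\proj{jj}\geq0.
\label{eq:flags}
\end{equation}

Choose $d$ so large that $\gamma\equiv n\Tr[\Delta]\leq1/(8r)$. Put $Q_{A}\equiv Y_{A}R_{A}$ and $Q_{B}\equiv Y_{B}R_{B}$, and define
\begin{equation}
\Lambda_{y,b}\equiv\frac{\Phi^{y}\otimes\eta_{b}+(I/n)\otimes\Delta}{n(1+\gamma)}.
\end{equation}
These matrices are positive semi-definite and rational, with trace $1/n$. For a non-signalling correlation $c(a,b|x,y)$, with $y\in\{0,1\}^{r}$ and $b\in\{0,1\}^{\ell}$, we define the real assemblage
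\begin{equation}
\sigma_{a|x}^{c}\equiv\sum_{y,b}c(a,b|x,y)\,\Lambda_{y,b}.
\label{eq:encoding}
\end{equation}

\begin{lemma}
\label{lem:complete}
If $c$ is realized by a bipartite state, then $\sigma^{c}$ is generated by a PPT state. If $c$ has a finite-dimensional realization, then the PPT state can be chosen finite-dimensional.
\end{lemma}

\begin{proof}
Let $c(a,b|x,y)=\omega_{0}(A_{a}^{x}B_{b}^{y})$, where Alice's algebra is $\cM_{0}$. Define positive functionals on $\cM_{0}$ by $\varphi_{b|y}(z)\equiv\omega_{0}(zB_{b}^{y})$. Their sum $\varphi\equiv\sum_{b}\varphi_{b|y}$ does not depend on $y$. Give Alice the algebra $\cM_{0}\otimes\cL(Q_{A})$ and Bob the algebra $\cL(Q_{B})$, and take the normal state
\begin{equation}
\omega\equiv\sum_{y,b}\varphi_{b|y}\otimes\Lambda_{y,b}
\end{equation}
in its GNS representation. It generates $\sigma^{c}$, with $\theta_{a|x}(u)=A_{a}^{x}\otimes u$ and $\theta'=\id$.

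If $\pm X\leq X'$ and $\pm Z\leq Z'$, then
\begin{equation}
X'\otimes Z'+X\otimes Z=\tfrac{1}{2}\left[(X'+X)\otimes(Z'+Z)+(X'-X)\otimes(Z'-Z)\right]\geq0.
\end{equation}
Applying this to \eqref{eq:hiding} and \eqref{eq:flags} gives $n(1+\gamma)\Lambda_{y,b}^{\Gamma}\geq(\Phi^{y})^{\Gamma}\otimes\pi$. The right-hand side does not depend on $b$, and so
\begin{equation}
n(1+\gamma)\,\omega^{\Gamma}\geq\sum_{y,b}\varphi_{b|y}\otimes(\Phi^{y})^{\Gamma}\otimes\pi=\varphi\otimes\sum_{y}(\Phi^{y})^{\Gamma}\otimes\pi\geq0,
\end{equation}
concluding the proof.
\end{proof}

\subsection{Entanglement of tensor states that generate the encoding}

A nonlocal game $\mathsf{G}$ consists of a question distribution $\mu(x,y)$ and a predicate $V(a,b,x,y)\in\{0,1\}$. Let $\val^{*}(\mathsf{G})$ be the supremum of the winning probability over finite-dimensional states, and let $\val^{\mathrm{co}}(\mathsf{G})$ be the supremum over all bipartite states. We call $\mathsf{G}$ \textit{standard} if $y$ is uniform on $\{0,1\}^{r}$ and $b\in\{0,1\}^{\ell}$. The next lemma includes an extra maximally entangled state, which is needed for Bell experiments.

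\begin{lemma}
\label{lem:sound}
Let $c$ be a non-signalling correlation that wins a standard game $\mathsf{G}$ with probability at least $7/8$. Let $K_{A}$ and $K_{B}$ have dimension $D=2^{k}$, with $k\geq0$. There is a $\delta>0$ with the following property. If a tensor state $\omega$ generates an assemblage $\sigma'$ on $K_{A}Q_{A}K_{B}Q_{B}$, and $\re\sigma'$ is within distance $\delta$ of $\Phi_{D}\otimes\sigma^{c}$, then
\begin{equation}
I_{c}(\omega)\geq\log D+L(\mathsf{G}),\qquad L(\mathsf{G})\equiv\frac{1}{64}\log\frac{1}{\val^{*}(\mathsf{G})}-2.
\end{equation}
\end{lemma}

\begin{proof}
We first fix $\delta$. Let $Z_{A}$ and $Z_{B}$ be the outcomes of measuring $K_{A}Y_{A}$ and $K_{B}Y_{B}$ in the computational basis. Let $X_{A},X_{B},X_{A}',X_{B}'$ be the outcomes of measuring $K_{A},K_{B},Y_{A},Y_{B}$ in the Hadamard basis, and set $Y\equiv X_{A}'\oplus X_{B}'$. Let $\Pi_{y,b}$ be the projection onto the event that $Y=y$ and that the copies of $W$ give $b$. Consider the conditions
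\begin{gather}
\Pr[Y=y]<2/n\ \text{ for all }y,\qquad H(Z_{B}|Z_{A})+H(X_{B}|X_{A})<1,\label{eq:cond1}\\
\sum_{x,y,a,b}\mu(x|y)V(a,b,x,y)\Tr[\sigma_{a|x}'\Pi_{y,b}]>3/4.\label{eq:cond2}
\end{gather}
They hold for $\sigma'=\Phi_{D}\otimes\sigma^{c}$. Indeed, in that case $Y$ is uniform and $X_{A}=X_{B}$. The outcomes $Z_{A}$ and $Z_{B}$ can differ only on the $Y$ registers, and they do so with probability at most $\gamma$, so that Fano's inequality gives $H(Z_{B}|Z_{A})\leq h_{2}(1/8)+1/8<1$. The sum in \eqref{eq:cond2} is at least $(7/8)/(1+\gamma)\geq7/9$. All of the measurements are real, and so the conditions describe an open set of values of $\re\sigma'$. This fixes $\delta$.

Now take $\rho$ and $P_{a}^{x}$ from (F2). Truncating $C$ to a large finite-dimensional subspace by a local channel changes $\sigma'$ arbitrarily little. We may therefore assume that $C$ is finite-dimensional, that $\rho$ is a compression of $\omega$, and that \eqref{eq:cond1} and \eqref{eq:cond2} still hold. Let $\iota\equiv I(Y;C)$.

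\textit{Information about $Y$ gives entanglement.} Put $\hat{A}\equiv CK_{A}Y_{A}$ and $\hat{B}\equiv K_{B}Y_{B}$. The uncertainty relation with quantum memory \cite{BCCRR10}, for two mutually unbiased bases of $\hat{B}$, gives the second inequality in
\begin{align}
I_{c}(\omega)\geq-H(\hat{B}|\hat{A})&\geq\log(Dn)-H(Z_{B}|\hat{A})-H(X_{B}X_{B}'|\hat{A})\nonumber\\
&\geq\log(Dn)-H(Z_{B}|Z_{A})-H(X_{B}|X_{A})-H(X_{B}'|CX_{A}').
\end{align}
The last step uses subadditivity and data processing. Since $H(X_{B}'|CX_{A}')\leq H(Y|C)\leq\log n-\iota$, we find that
\begin{equation}
I_{c}(\omega)\geq\log D+\iota-1.
\label{eq:unlock}
\end{equation}

\textit{Lack of information about $Y$ gives a strategy.} Let $\rho_{y}$ be the state of $C$ given $Y=y$, and write $\rho_{y}=\sum_{b}\rho_{b|y}$ according to the outcome $b$. Set
\begin{equation}
w_{y}\equiv\sum_{x,a,b}\mu(x|y)V(a,b,x,y)\Tr[P_{a}^{x}\rho_{b|y}]\in[0,1].
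\label{eq:wy}
\end{equation}
The mean of $w_{Y}$ exceeds $3/4$, and the mean of the relative entropy $D(\rho_{Y}\Vert\rho_{C})$ is $\iota$. Call $y$ \textit{good} if $w_{y}\geq1/2$ and $D(\rho_{y}\Vert\rho_{C})\leq4\iota$. By Markov's inequality, $Y$ is good with probability at least $1/4$. By \eqref{eq:cond1}, there are then at least $n/8$ good values.

The substate theorem \cite{JRS09,JN12} states that, for density operators $\xi,\zeta$ with $D(\xi\Vert\zeta)<\infty$ and for $t\in(0,1)$, there is a density operator $\xi'$ that has squared fidelity at least $1-t$ with $\xi$ and satisfies $\xi'\leq(1-t)^{-1}2^{(D(\xi\Vert\zeta)+1)/t}\zeta$. Taking $t=1/16$, we obtain for each good $y$ a state
\begin{equation}
\rho_{y}'\leq\lambda\rho_{C},\qquad\lambda\equiv\tfrac{16}{15}\,2^{64\iota+16}.
\end{equation}
By Uhlmann's theorem, $\rho_{y}$ and $\rho_{y}'$ have purifications at trace distance at most $1/4$. Some POVM on the purifying system induces $\{\rho_{b|y}\}_{b}$. The same POVM induces a decomposition $\rho_{y}'=\sum_{b}\rho_{b|y}'$ for which \eqref{eq:wy} is at least $1/4$.

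Let two players share a purification of $\rho_{C}$. Alice holds $C$ and measures $P^{x}$. On a good question $y$, Bob applies a POVM that induces the decomposition of $\rho_{C}$ into the operators $\rho_{b|y}'/\lambda$ and the remainder $\rho_{C}-\rho_{y}'/\lambda\geq0$. He answers $b$ on outcome $b$, and arbitrarily in all other cases. This finite-dimensional strategy shows that
\begin{equation}
\val^{*}(\mathsf{G})\geq\frac{1}{8}\cdot\frac{1}{4\lambda}\geq2^{-64\iota-22}.
\end{equation}
Combining this with \eqref{eq:unlock} proves the lemma.
\end{proof}

\section{From assemblages to black-box experiments}
\label{sec:blackbox}

Definition~\ref{def:generate} requires Alice to produce $Q_{A}$ before she learns $x$. This order matters, since otherwise she could rewrite the records of $y$ and $b$. A black box need not respect any order, but we can enforce one by making a later measurement basis depend on an earlier outcome.

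If $h$ is a power of four, then there are $h/2$ orthonormal bases of $\mathbb{R}^{h}$ that are mutually unbiased and have entries $\pm h^{-1/2}$ \cite{CS73}. Let $\psi_{o,j}$ denote the projection onto vector $j$ of basis $o$.

\begin{lemma}
\label{lem:commit}
If operators $C_{o,j}$ satisfy $\sum_{o,j}\psi_{o,j}\otimes C_{o,j}=I$, then $C_{o,j}$ does not depend on $j$. The common values $C_{o}$ satisfy $\sum_{o}C_{o}=I$.
\end{lemma}

\begin{proof}
Taking the expectation of the first factor in the state $\psi_{o,j}$ gives $C_{o,j}+h^{-1}\sum_{o'\neq o}\sum_{j'}C_{o',j'}=I$. Both claims follow.
\end{proof}

\subsection{Trusted quantum inputs}

\begin{lemma}
\label{lem:mdi}
Let $\sigma$ be a rational assemblage on two registers of dimension $m$, a power of two. One can compute a rational joint POVM $M$, on registers made of qubits, with the following properties.
\begin{enumerate}
\item Every bipartite state that generates $\sigma$ realizes $M$.
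\item If a bipartite state realizes a joint POVM with real part $M$, then it generates an assemblage with real part $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_{q}$ range over the $m^{2}$ real Pauli strings, and put $U_{qq'}\equiv U_{q}\otimes U_{q'}$. Let $\Psi_{q}\equiv(I\otimes U_{q})\Phi_{m}(I\otimes U_{q}^{\dag})$ be the Bell projections. Let $J$ have dimension $h$, a power of four so large that $h/2\geq m^{2}$ and that there is a surjection $j\mapsto x(j)$ from its basis labels onto Alice's questions. The inputs are $S_{A}\equiv JQ_{A}'$ and $S_{B}\equiv Q_{B}'$, where primes denote copies. Define
\begin{equation}
M_{(q,j,a),q'}\equiv\psi_{q,j}\otimes m^{-2}\left[U_{qq'}^{\dag}\,\sigma_{a|x(j)}\,U_{qq'}\right]^{T}.
\end{equation}
If $\omega$ generates $\sigma$, then it realizes $M$ with the POVMs
\begin{equation}
A_{q,j,a}=\psi_{q,j}\otimes(\id\otimes\,\theta_{a|x(j)})(\Psi_{q}),\qquad B_{q'}=(\id\otimes\,\theta')(\Psi_{q'}).
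\end{equation}
In words, both parties make Bell measurements, and Alice then reads her question from $J$ in the basis named by her outcome. This proves the first claim, and by (F1) it shows that $M$ is a POVM.

For the second claim, let $A_{q,j,a}$ and $B_{q'}$ realize $M'$, where $\re M'=M$, and assume faithfulness as in (F3). Since $\psi_{q,j}$ is real, we have $\Tr[M'_{(q,j,a),q'}(I-\psi_{q,j})]=0$. Summing over $q'$ and using positivity and faithfulness, we find that $A_{q,j,a}=\psi_{q,j}\otimes C_{q,j,a}$ with $0\leq C_{q,j,a}\in\cL(Q_{A}')\otimes\cM$. By Lemma~\ref{lem:commit}, the operators $\sum_{a}C_{q,j,a}$ do not depend on $j$ and form a POVM indexed by $q$. Pick $j_{x}$ with $x(j_{x})=x$, and set
\begin{equation}
\theta_{a|x}(u)\equiv\frac{1}{m}\sum_{q}\Tr_{Q_{A}'}\left[C_{q,j_{x},a}(U_{q}^{\dag}uU_{q})^{T}\right],\qquad
\theta'(v)\equiv\frac{1}{m}\sum_{q'}\Tr_{Q_{B}'}\left[B_{q'}(U_{q'}^{\dag}vU_{q'})^{T}\right].
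\end{equation}
These maps are CP by Choi's theorem, and they satisfy the normalization conditions of Definition~\ref{def:generate}. They generate
\begin{equation}
\sigma_{a|x}'=m^{-2}\sum_{q,q'}U_{qq'}\left(\Tr_{J}M'_{(q,j_{x},a),q'}\right)^{T}U_{qq'}^{\dag}.
\end{equation}
This linear expression has real coefficients, and it equals $\sigma_{a|x}$ when $M'=M$. Hence $\re\sigma'=\sigma$.
\end{proof}

\subsection{Bell experiments}

We now replace the quantum inputs by halves of self-tested maximally entangled states. With only two parties, each party prepares the other's input and could exploit that knowledge. Lemma~\ref{lem:commit} rules this out.

\begin{lemma}
\label{lem:bell}
Let $M$ be a rational joint POVM on registers made of qubits, and suppose that it has a realization. One can compute a power of two $D$ and a rational Bell correlation $p$ with the following properties.
\begin{enumerate}
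\item If $\omega_{1}$ realizes $M$, then $\Phi_{D}\otimes\omega_{1}$ realizes $p$.
\item Every realization of $p$ that is faithful on both algebras has the form $\Phi_{D}\otimes\omega_{1}$, where $\omega_{1}$ realizes a joint POVM with real part $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The experiment.} Each party holds a copy of a register $K\equiv K_{0}K_{1}K_{2}J_{1}J_{2}$ of dimension $D$, and the two copies are in the state $\Phi_{D}$. Here $K_{0}$ is a qubit, $K_{1}\simeq S_{A}$, $K_{2}\simeq S_{B}$, and $J_{1},J_{2}$ have dimension $h$, a sufficiently large power of four. Fix rational projections $u_{1},\ldots,u_{h}$ that span the real symmetric matrices on $K_{0}K_{1}$, and likewise $v_{1},\ldots,v_{h}$ on $K_{0}K_{2}$. Let $\{A_{o}\}$ and $\{B_{o'}\}$ realize $M$ with $\omega_{1}$.

In her \textit{main setting}, Alice does the following and reports all four outcomes.
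\begin{enumerate}
\item[(i)] She measures $\{A_{o}\}$ on $K_{1}$ and her share of $\omega_{1}$.
\item[(ii)] She measures $J_{1}$ in basis $o$, obtaining $j$.
\item[(iii)] She measures $\{v_{j},I-v_{j}\}$ on $K_{0}K_{2}$, obtaining $+$ or $-$.
\item[(iv)] She measures $J_{2}$ in the computational basis, obtaining $g$.
\end{enumerate}
Bob's main setting is the same, with the indices $1$ and $2$ interchanged and with $B_{o'}$ and $u_{j}$ in place of $A_{o}$ and $v_{j}$. To each main outcome we associate its \textit{support}, the product of the projections in steps (ii)--(iv). This is a rational projection on $K$.

Each party also has a \textit{test setting} $\{e,I-e\}$ on $K$ for every $e$ in a finite set $\mathcal{F}$ of rational projections. The set $\mathcal{F}$ consists of the supports of all main outcomes, the projections $(I\pm P)(I\pm P')/4$ for all commuting real symmetric Pauli strings $P$ and $P'$, and the projections $(5I+3X_{i}+4Z_{i})/10$, where $X_{i}$ and $Z_{i}$ are the Pauli operators of qubit $i$.

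Let $p$ be the resulting correlation. It depends on $\omega_{1}$ and the POVMs only through $M$, and it is rational. This proves the first claim.

\textit{Self-testing.} Take a faithful realization $\omega$ of $p$, and let $E_{e}\in\cM$ and $F_{e}\in\cN$ be the effects for the test outcome $e$. Equal tests never disagree, so that $E_{e}\Omega=E_{e}F_{e}\Omega=F_{e}\Omega$. It follows that $E_{e}^{2}\Omega=E_{e}\Omega$, and hence that $E_{e}$ is a projection. Moreover,
\begin{equation}
\langle E_{e}\Omega|E_{f}\Omega\rangle=\omega(E_{e}F_{f})=\Tr[ef]/D.
\end{equation}
Thus every linear relation among the $e$ also holds among the $E_{e}$, and $e\mapsto E_{e}$ extends to a linear map $\phi$ on the span of $\mathcal{F}$. The map is unital because $I\in\mathcal{F}$.

For commuting $P$ and $P'$ as above, the four projections $\phi((I\pm P)(I\pm P')/4)$ sum to $I$ and are therefore mutually orthogonal. So $\phi(P)$ and $\phi(P')$ are commuting reflections whose product is $\phi(PP')$. Since $(3\phi(X_{i})+4\phi(Z_{i}))/5$ is also a reflection, $\phi(X_{i})$ and $\phi(Z_{i})$ anticommute. These operators therefore generate a unital copy of $\cL(K)$, and we can write $\cM=\cL(K)\otimes\cM_{1}$. Up to sign, a real symmetric Pauli string is the product of a string of $X$'s and a string of $Z$'s that commute. Such Pauli strings span the real symmetric matrices, and so $E_{e}=e\otimes I$ for all $e\in\mathcal{F}$.

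The same argument applies to Bob. The vector $\Omega$ is fixed by all $X_{i}\otimes X_{i}$ and $Z_{i}\otimes Z_{i}$, and so $\omega=\Phi_{D}\otimes\omega_{1}$.

\textit{The main settings.} Let $N$ be Alice's effect for a main outcome with support $e$. We have $\omega(N(I-F_{e}))=0$, which gives $N(I-E_{e})\Omega=0$ and hence $N\leq e\otimes I$. In particular, the effects with $g=0$ have the form $\psi_{o,j}\otimes\proj{0}\otimes C_{o,j}^{\pm}$, where $C_{o,j}^{+}\leq v_{j}\otimes I$ and $C_{o,j}^{-}\leq(I-v_{j})\otimes I$. These effects sum to $\proj{0}_{J_{2}}\otimes I$.

By Lemma~\ref{lem:commit}, $C_{o}\equiv C_{o,j}^{+}+C_{o,j}^{-}$ does not depend on $j$. It therefore commutes with every $v_{j}$, and the $v_{j}$ generate $\cL(K_{0}K_{2})$. We conclude that $C_{o,j}^{+}=v_{j}\otimes A_{o}'$ for a POVM $\{A_{o}'\}\subset\cL(K_{1})\otimes\cM_{1}$. In the same way, we obtain a POVM $\{B_{o'}'\}\subset\cL(K_{2})\otimes\cN_{1}$. Let $M'$ be the joint POVM that these realize with $\omega_{1}$.

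The probability of the pair of main outcomes $(o,j,+,0)$ and $(o',j',+,0)$ is $h^{-4}f(u_{j'},v_{j})$, where $f$ is the bilinear form determined by
\begin{equation}
f(u'\otimes u'',v'\otimes v'')=\frac{\Tr[v'u'^{T}]\,\Tr[M'_{o,o'}(u''\otimes v'')^{T}]}{\dim(K_{0}K_{1}K_{2})}.
\end{equation}
Here $u'$ and $v'$ act on $K_{0}$. By definition, $p$ is given by the same formula with $M$ in place of $M'$, and so the two forms agree on all real symmetric arguments. We first take $u'=v'=I$, with $u''$ and $v''$ real symmetric. We then take $u'=v'=XZ$, with $u''$ and $v''$ real antisymmetric. The resulting products $u''\otimes v''$ span the real symmetric matrices on $S_{A}S_{B}$. Hence $\re M'=M$.
\end{proof}

\subsection{Approximate data}

The previous two lemmas assume exact statistics. Because they hold for all commuting algebras, a compactness argument makes them robust.

\begin{lemma}
\label{lem:robust}
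Suppose that every realization of given data generates an assemblage with real part $\sigma$, and let $\delta>0$. Then every realization of sufficiently close data generates an assemblage whose real part is within distance $\delta$ of $\sigma$.
\end{lemma}

\begin{proof}
Suppose that $\omega_{k}=(\cM_{k},\cN_{k},\Omega_{k})$ are counterexamples whose data converge to the given ones. Let $\mathfrak{A}\equiv\prod_{k}\cM_{k}$ and $\mathfrak{B}\equiv\prod_{k}\cN_{k}$ be the $C^{*}$-algebras of bounded sequences. The limit of $\omega_{k}$ along a free ultrafilter is a state on $\mathfrak{A}\odot\mathfrak{B}$. Its GNS representation gives a bipartite state $\omega=(\cM,\cN,\Omega)$, with $\cM$ and $\cN$ generated by $\mathfrak{A}$ and $\mathfrak{B}$. This state realizes the given data exactly. It therefore generates an assemblage with real part $\sigma$, by means of some maps $\theta_{a|x}$ and $\theta'$.

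We claim that the family $\theta_{a|x}$ is a weak$^{*}$ limit of $\mathfrak{A}$-valued families that satisfy the conditions of Definition~\ref{def:generate}. In terms of Choi matrices, these conditions are positivity and finitely many affine equations with scalar coefficients. They have a strictly positive scalar solution, namely $\theta_{a|x}(u)\propto\Tr[u]I$.

Regard $\cM$ as a direct summand of $\mathfrak{A}^{**}$, and complete the given solution by the scalar one on the other summand. By Kaplansky's density theorem, its Choi matrices are weak$^{*}$ limits of a bounded net of positive matrices over $\mathfrak{A}$. The errors in the affine equations then tend weakly to zero in $\mathfrak{A}$. By Mazur's theorem, we may pass to convex combinations for which they tend to zero in norm. A linear correction of vanishing norm removes the errors, and mixing in a vanishing amount of the scalar solution restores positivity. This proves the claim, and the same argument applies to $\theta'$.

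The functional $\omega(ab)$ is normal in each variable separately. Approximating first $\theta_{a|x}$ and then $\theta'$, we obtain maps into $\mathfrak{A}$ and $\mathfrak{B}$ whose assemblage has real part within $\delta/2$ of $\sigma$. Their $k$th components are admissible maps for $\omega_{k}$, and the corresponding assemblages converge to this one along the ultrafilter. This contradicts the choice of the $\omega_{k}$.
\end{proof}

\section{Separation and uncomputability}
\label{sec:main}

\subsection{The underlying games}

We use two results on nonlocal games. The first is $\mathrm{MIP}^{*}=\mathrm{RE}$ \cite{JNVWY20}. It provides an algorithm that maps a Turing machine to a game with rational $\mu$, such that $\val^{*}=1$ if the machine halts and $\val^{*}\leq1/2$ otherwise. It also provides a game with rational $\mu$ for which $\val^{*}\leq1/2$ and $\val^{\mathrm{co}}=1$. The second is parallel repetition \cite{Y16}. If $\val^{*}\leq1/2$, then the $k$-fold parallel repetition has $\val^{*}=O(sk^{-1/4}\log k)$, where $s$ is the bit length of the answers and the implied constant is universal.

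\begin{lemma}
\label{lem:games}
Fix $L_{0}>0$. Call a correlation \emph{admissible} for a game if it is rational and non-signalling and wins with probability at least $7/8$.
\begin{enumerate}
\item There is a standard game $\mathsf{G}$ with $L(\mathsf{G})\geq L_{0}$ and an admissible correlation that is realized by a bipartite state.
\item From a Turing machine, one can compute a standard game $\mathsf{G}$ and a finite list of admissible correlations. If the machine halts, then some correlation in the list has a finite-dimensional realization. Otherwise, $L(\mathsf{G})\geq L_{0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parallel repetition replaces the bound $1/2$ by $2^{-64(L_{0}+2)}$ and preserves values equal to one. To make a game standard, give Bob a uniformly random label from a set of size $n=2^{r}$. Let $\lfloor n\mu(y)\rfloor$ labels stand for the question $y$, and let the remaining labels lose automatically. Pad his answer set with losing answers. This does not increase $\val^{*}$, because in the old game Bob can choose a random label himself. For $n$ large, it decreases each value by at most $1/32$.

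Let $\mathcal{C}$ be the convex set of correlations realized by bipartite states (for the first claim) or by finite-dimensional states (for the second). Let $c_{0}$ be the uniform correlation. The local polytope lies in $\mathcal{C}$, has the same affine hull as the non-signalling polytope \cite{Pironio05}, and contains $c_{0}$ in its relative interior. So one can compute a radius $\varrho>0$ such that every point of this affine hull within $\varrho$ of $c_{0}$ lies in $\mathcal{C}$.

Suppose that some $c_{*}\in\mathcal{C}$ wins with probability at least $15/16$. Then every non-signalling correlation within $\varrho/16$ of $(15c_{*}+c_{0})/16$ lies in $\mathcal{C}$ and wins with probability at least $(15/16)^{2}>7/8$. It thus suffices to compute a finite rational $(\varrho/16)$-net of the non-signalling polytope and list its admissible points.
\end{proof}

\subsection{PPT states versus distillable entanglement}

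\begin{theorem}[Quantum inputs]
\label{thm:mdi}
Fix $L>0$, and consider rational joint POVMs, of arbitrary finite size, that have a finite-dimensional realization.
\begin{enumerate}
\item One of them is realized by a PPT state of commuting algebras and certifies $I_{c}\geq L$.
\item No algorithm distinguishes those realized by a finite-dimensional PPT state from those that certify $I_{c}\geq L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:games} with $L_{0}=L$. For an admissible $c$, let $M^{c}$ be the joint POVM that Lemma~\ref{lem:mdi} associates with $\sigma^{c}$. It has a finite-dimensional realization by (F1). If $c$ has a realization, then $M^{c}$ has a PPT realization by Lemma~\ref{lem:complete}, and the latter is finite-dimensional if the former is. If $L(\mathsf{G})\geq L$, then $M^{c}$ certifies $I_{c}\geq L$, by Lemmas~\ref{lem:mdi} and~\ref{lem:robust} and by Lemma~\ref{lem:sound} with $D=1$. This proves the first claim.

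For the second, run a supposed algorithm in parallel on all $M^{c}$, with $c$ in the list computed from a Turing machine. If the machine does not halt, then every run reports that $I_{c}\geq L$ is certified. If it halts, then at least one run does not. The non-halting machines would thus be recursively enumerable, which is false.
\end{proof}

By Proposition~\ref{prop:basic}, the joint POVM in the first claim needs $E_{N}^{\alpha}=0$ with commuting operators and $E_{N}^{\alpha}\geq L$ with tensor products, for every $\alpha$.

\subsection{Device-independent negativity}

\begin{theorem}[Bell correlations]
\label{thm:bell}
Fix $0<\varepsilon<L$, and consider rational bipartite Bell correlations, with arbitrary finite numbers of settings and outcomes, that have a finite-dimensional realization.
\begin{enumerate}
\item One of them certifies $E_{N}\geq L$ and is realized by a state $\omega$ of commuting algebras with $E_{N}^{\alpha}(\omega)\leq\varepsilon$ for all $\alpha\in[1,\infty]$.
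\item No algorithm distinguishes those that have a finite-dimensional realization with $E_{N}^{\infty}\leq\varepsilon$ from those that certify $E_{N}\geq L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is rational and at most one. Apply Lemma~\ref{lem:games} with $L_{0}=L+\log(8/\varepsilon)$. For an admissible $c$, let $p^{c}$ and $D$ be obtained from $M^{c}$ by Lemma~\ref{lem:bell}. The self-tested state $\Phi_{D}$ carries negativity of its own, which we suppress by running the experiment only rarely. Put $s\equiv\varepsilon/(4D)$. Let $\hat{p}^{c}$ be the correlation that follows $p^{c}$ with probability $s$ and otherwise gives both parties a new outcome $\bot$. It is rational and has a finite-dimensional realization.

\textit{Upper bound.} Suppose that $c$ has a realization, and let $\omega_{1}$ be the PPT realization of $M^{c}$ found above. Then $\hat{p}^{c}$ is realized by $\zeta\otimes\omega_{1}$, where
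\begin{equation}
\zeta\equiv s\,\Phi_{D}+(1-s)\proj{\bot\bot}
\end{equation}
and $|\bot\rangle$ is an additional local basis vector. There are separable states $\xi_{\pm}$ with $\Phi_{D}=D\xi_{+}-(D-1)\xi_{-}$ \cite{VT99}. The product of a separable state with $\omega_{1}$ is PPT, and so
\begin{equation}
\zeta\otimes\omega_{1}=(1+t)\omega_{+}-t\omega_{-},\qquad t=s(D-1)\leq\varepsilon/4,
\label{eq:decomp}
\end{equation}
for PPT states $\omega_{\pm}$. Proposition~\ref{prop:basic} gives $E_{N}^{\infty}(\zeta\otimes\omega_{1})\leq\log(1+\varepsilon/2)\leq\varepsilon$. This realization is finite-dimensional if that of $c$ is.

\textit{Lower bound.} Suppose that $L(\mathsf{G})\geq L_{0}$. Take any realization of $\hat{p}^{c}$, faithful as in (F3). The two parties always agree on whether the outcome is $\bot$. As in the proof of Lemma~\ref{lem:bell}, Alice's effect for $\bot$ is therefore a projection $N$ that is the same for all settings. Bob's is likewise a projection $N'$, and $N\Omega=N'\Omega$. The vector $(I-N)\Omega/\sqrt{s}$ realizes $p^{c}$ on the algebras cut by $I-N$ and $I-N'$. By Lemmas~\ref{lem:bell} and~\ref{lem:mdi}, it generates an assemblage with real part $\Phi_{D}\otimes\sigma^{c}$.

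On the events $N$ and $N'$, let the parties hand over $|\bot\rangle$, and let Alice give a fixed answer $a_{0}$. We see that every realization of $\hat{p}^{c}$ generates an assemblage with real part
\begin{equation}
s\,\Phi_{D}\otimes\sigma_{a|x}^{c}+(1-s)\,\delta_{a,a_{0}}\proj{\bot\bot}.
\label{eq:flagged}
\end{equation}

Now let $\omega$ be a tensor state that realizes a correlation close to $\hat{p}^{c}$. By Lemma~\ref{lem:robust}, it generates an assemblage with real part close to \eqref{eq:flagged}. Take $\rho$ from (F2), and project both of the registers that are handed over onto the complement of $|\bot\rangle$. If the correlation is close enough, then this succeeds with probability $s'\geq s/2$, and the resulting tensor state $\rho_{1}$ satisfies the hypothesis of Lemma~\ref{lem:sound}. Hence $E_{N}(\rho_{1})\geq I_{c}(\rho_{1})\geq\log D+L_{0}$.

Every compression of $\rho_{1}$, multiplied by $s'$, is a block cut from a compression of $\rho$ by local projections. Local projections do not increase the trace norm of the partial transpose. Therefore
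\begin{equation}
E_{N}(\omega)\geq\log s'+E_{N}(\rho_{1})\geq\log(\varepsilon/8)+L_{0}=L,
\end{equation}
and so $\hat{p}^{c}$ certifies $E_{N}\geq L$. Both claims now follow from Lemma~\ref{lem:games}, as in the proof of Theorem~\ref{thm:mdi}.
\end{proof}

\begin{corollary}[No convergence]
The hierarchy of \cite{MBLHG13} does not always converge to the infimum of the negativity $(\Vert\rho^{\Gamma}\Vert_{1}-1)/2$ over tensor-product realizations. For the correlation in the first claim of Theorem~\ref{thm:bell}, every level gives at most $\varepsilon/4$, while the infimum is finite and at least $(2^{L}-1)/2$.
\end{corollary}

\begin{proof}
Each level considers positive semi-definite moment matrices $\chi=\chi_{+}-\chi_{-}$ that are consistent with the correlation, where $\chi_{\pm}$ are moment matrices with positive partial transposes. It minimizes the normalization entry of $\chi_{-}$. We can make the measurements in the realization \eqref{eq:decomp} projective by adding local ancillas. The moment matrices of $(1+t)\omega_{+}$ and $t\omega_{-}$ are then feasible at every level, with value $t$.
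\end{proof}

\begin{corollary}[Other measures]
Let $E$ be a function of finite-dimensional states with $I_{c}\leq E\leq E_{\kappa}$. Examples are every $E_{N}^{\alpha}$, the distillable entanglement, the Rains bound, and the exact PPT entanglement cost. No algorithm takes an arbitrary rational Bell correlation that has a finite-dimensional realization and approximates, to a fixed additive error, the infimum of $E$ over its finite-dimensional realizations.
\end{corollary}

\begin{proof}
Use the correlations $p^{c}$, for which $D$ is known. If $c$ has a finite-dimensional realization, then the infimum is at most $E_{\kappa}(\Phi_{D}\otimes\omega_{1})\leq\log D$, by subadditivity and normalization \cite{WW19}. If $L(\mathsf{G})\geq L_{0}$, then it is at least $\log D+L_{0}$, by Lemmas~\ref{lem:bell}, \ref{lem:mdi}, and~\ref{lem:sound}. Take $L_{0}$ larger than twice the error, and argue as in Theorem~\ref{thm:mdi}.
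\end{proof}

\section{PPT states and the minimal tensor norm}
\label{sec:spatial}

In the PPT states constructed so far, Bob's algebra is finite-dimensional. These states are therefore continuous for the minimal norm $\Vert\cdot\Vert_{\min}$, which is the operator norm on a tensor product of Hilbert spaces. Separable states are also continuous for this norm, and one might expect the same of all states with zero negativity. We now show that this fails. The proof reuses the operator $W$ together with the path cocycle of a tree \cite{H79}, and it does not depend on $\mathrm{MIP}^{*}=\mathrm{RE}$.

\begin{theorem}
\label{thm:spatial}
For every $\varepsilon>0$, there are a $\mathrm{II}_{1}$ factor $\cM$, a PPT state $\omega$ of two commuting copies of $\cM$ with tracial marginals, and a self-adjoint element $z\in\cM\odot\cM$ such that
\begin{equation}
\omega(z)\geq1-\varepsilon,\qquad\Vert z\Vert_{\min}\leq\varepsilon.
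\end{equation}
\end{theorem}

\begin{proof}
\textit{The algebra.} Let $G$ be the free group on $k\geq2$ generators, with word length $|g|$. Place a $d\times d$ matrix algebra on each edge of its Cayley tree, and let $\mathcal{R}$ be their tracial tensor product. The group acts on $\mathcal{R}$ by an outer Bernoulli shift, so that $\cM\equiv\mathcal{R}\rtimes G$ is a $\mathrm{II}_{1}$ factor. Let $\lambda_{g}\in\cM$ implement the shift. Let $\mathcal{R}_{0}\subset\mathcal{R}$ consist of the elements supported on finitely many edges, and let $\cM_{0}$ be the span of the $a\lambda_{g}$ with $a\in\mathcal{R}_{0}$. We write $\tau$ for the trace on $\cM$ and on $\cM\odot\cM$. The formula
\begin{equation}
\mathsf{t}(a\lambda_{g})\equiv\lambda_{g}^{\dag}a^{T}
\end{equation}
defines a trace-preserving involutive transposition of $\cM$. We take $\Gamma=\id\otimes\,\mathsf{t}$, which satisfies $\tau(w^{\Gamma}w')=\tau(ww'^{\Gamma})$.

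Let $W_{e}$ be the operator \eqref{eq:W} on the two copies of the edge $e$. Let $W_{g}$ be the product of the $W_{e}$ along the path from $1$ to $g$, and define
\begin{equation}
U_{g}\equiv W_{g}(\lambda_{g}\otimes\lambda_{g}).
\end{equation}
The $W_{e}$ commute and square to $I$. The path from $1$ to $gg'$ is the symmetric difference of the paths from $1$ to $g$ and from $g$ to $gg'$. Hence $U$ is a unitary representation of $G$, and $\tau(U_{g})=\delta_{g,1}$.

\textit{An invariant state.} For $w\in\cM_{0}\odot\cM_{0}$, set
\begin{equation}
\omega_{0}(w)\equiv\sum_{g\in G}\tau(wU_{g}).
\end{equation}
The sum is finite, and $\omega_{0}(U_{g}^{\dag}wU_{g'})=\omega_{0}(w)$. Every $w$ is a finite sum $\sum_{f,g}(I\otimes\lambda_{f})c_{f,g}U_{g}$ with $c_{f,g}\in\mathcal{R}_{0}\odot\mathcal{R}_{0}$. For $c,c'\in\mathcal{R}_{0}\odot\mathcal{R}_{0}$, we have $\omega_{0}(c^{\dag}(I\otimes\lambda_{f})c')=\delta_{f,1}\tau(c^{\dag}c')$. It follows that
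\begin{equation}
\omega_{0}(w^{\dag}w)=\sum_{f}\tau\Big(\Big|\sum_{g}c_{f,g}\Big|^{2}\Big)\geq0.
\end{equation}
Thus $\omega_{0}$ is a state. Its marginals are $\tau$, and $\omega_{0}(U_{g})=1$ for all $g$.

\textit{Repairing the partial transpose.} We have $U_{g}^{\Gamma}=(I\otimes\lambda_{g}^{\dag})W_{g}^{\Gamma}(\lambda_{g}\otimes I)$, and so
\begin{equation}
N_{g}\equiv|U_{g}^{\Gamma}|=(\lambda_{g}^{\dag}\otimes I)\,|W_{g}^{\Gamma}|\,(\lambda_{g}\otimes I).
\end{equation}
By \eqref{eq:WGamma}, $N_{g}$ is a diagonal element of $\mathcal{R}_{0}\odot\mathcal{R}_{0}$. It is fixed by $\Gamma$, and both of its normalized partial traces equal $d^{-|g|/2}I$. Choose $d$ so large that
\begin{equation}
\gamma'\equiv\sum_{g\neq1}d^{-|g|/2}\leq\varepsilon,
\end{equation}
and define the state
\begin{equation}
\omega(w)\equiv\frac{1}{1+\gamma'}\Big[\omega_{0}(w)+\sum_{g\neq1}\tau(wN_{g})\Big].
\end{equation}
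Its marginals are again $\tau$, and
\begin{equation}
(1+\gamma')\,\omega(w^{\Gamma})=\tau(w)+\sum_{g\neq1}\tau\big(w(U_{g}^{\Gamma}+N_{g})\big),
\end{equation}
where the series converges absolutely. Pair the terms for $g$ and $g^{-1}$. We have $(U_{g}^{\Gamma})^{\dag}=U_{g^{-1}}^{\Gamma}$, and $X+X^{\dag}+|X|+|X^{\dag}|\geq0$ for every operator $X$. So each pair is a positive functional, and $\omega\circ\Gamma$ is positive.

\textit{Passing to von Neumann algebras.} The algebra $\cM_{0}$ is spanned by unitaries, so that both copies act by bounded operators in the GNS representation of $\omega$. For each unitary $b\in\cM_{0}$, the vector $(I\otimes b)\Omega$ induces $\tau$ on the first copy. The cyclic subspaces of these vectors under the first copy span the Hilbert space. The representation of the first copy therefore extends to a normal representation of $\cM$, and the same holds for the second. By Kaplansky's density theorem, \eqref{eq:ppt} extends from $\cM_{0}$ to $\cM$. Hence $\omega$ is a PPT bipartite state.

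Finally, let $z\equiv(2k)^{-1}\sum_{|g|=1}U_{g}$. Then $\omega(z)=1/(1+\gamma')\geq1-\varepsilon$. The trace is faithful on $\cM\otimes_{\min}\cM$ and $\tau(U_{g})=\delta_{g,1}$, so that $\Vert z\Vert_{\min}$ equals the norm of the same average in the regular representation of $G$. This norm is $\sqrt{2k-1}/k$ \cite{K59}, which is at most $\varepsilon$ if $k$ is chosen large at the outset.
\end{proof}

\begin{corollary}[A PPT channel that is not nuclear]
There are a $\mathrm{II}_{1}$ factor $\cM$ with a transposition $\mathsf{t}$ and a unital trace-preserving map $\mathcal{T}:\cM\rightarrow\cM$ with the following properties. Both $\mathcal{T}$ and $\mathsf{t}\circ\mathcal{T}$ are CP, but $\mathcal{T}$ is not a pointwise weak$^{*}$ limit of compositions of UCP maps $\cM\rightarrow\cL(\mathbb{C}^{n})\rightarrow\cM$.
\end{corollary}

\begin{proof}
Take $\varepsilon<1/2$ in Theorem~\ref{thm:spatial}. Since the marginals are tracial, the equation $\tau(\mathcal{T}(a)\mathsf{t}(b))=\omega(a\otimes b)$ defines a unital trace-preserving map. Positivity of $\omega$ makes $\mathcal{T}$ CP, and \eqref{eq:ppt} makes $\mathsf{t}\circ\mathcal{T}$ CP. Through the same equation, a map that factors through a matrix algebra defines a state on $\cM\otimes_{\min}\cM$. If $\mathcal{T}$ were a limit of such maps, then we would have $\omega(z)\leq\Vert z\Vert_{\min}$, a contradiction.
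\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have extended the $\alpha$-logarithmic negativities to commuting von Neumann algebras and shown that the negativity needed to explain a Bell correlation can be arbitrarily small in that model and arbitrarily large in the tensor-product model. This happens for correlations that have finite-dimensional realizations, and it persists under small errors in the statistics. Over experiments of unbounded size, the tensor-product value cannot be approximated by any algorithm. We also showed that a PPT state need not be continuous for the minimal tensor norm. The lower bounds produced by the hierarchy of \cite{MBLHG13} remain valid, but neither they nor any other computable sequence of lower bounds can always converge to the tensor-product value.

Our experiments inherit their very large size from $\mathrm{MIP}^{*}=\mathrm{RE}$, and the error tolerance obtained from Lemma~\ref{lem:robust} is not explicit. It would be useful to know the smallest scenario in which the two models disagree.

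For Bell correlations we reach every $\varepsilon>0$, but we reach $\varepsilon=0$ only with trusted quantum inputs. PPT states can violate Bell inequalities \cite{VB14}, and we leave open whether their largest violation is computable.

Finally, we do not know whether every Bell correlation of a PPT commuting-operator state is a limit of finite-dimensional correlations when unlimited entanglement is allowed. Theorem~\ref{thm:spatial} shows that this cannot be proved by placing the same two algebras on separate Hilbert spaces.

\begin{thebibliography}{99}

\bibitem{VW02} G.~Vidal and R.~F.~Werner, Computable measure of entanglement, Phys. Rev. A \textbf{65}, 032314 (2002).

\bibitem{P05} M.~B.~Plenio, Logarithmic negativity: A full entanglement monotone that is not convex, Phys. Rev. Lett. \textbf{95}, 090503 (2005).

\bibitem{WW19} X.~Wang and M.~M.~Wilde, $\alpha$-Logarithmic negativity, Phys. Rev. A \textbf{102}, 032416 (2020), arXiv:1904.10437.

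\bibitem{WW20} X.~Wang and M.~M.~Wilde, Cost of quantum entanglement simplified, Phys. Rev. Lett. \textbf{125}, 040502 (2020).

\bibitem{LMR25} L.~Lami, F.~A.~Mele, and B.~Regula, Computable entanglement cost under positive partial transpose operations, Phys. Rev. Lett. \textbf{134}, 090202 (2025).

\bibitem{MSL26} F.~A.~Mele, S.~Sen, and L.~Lami, Cost of entanglement simplified: a single-letter formula (after all), arXiv:2611.41528 (2026).

\bibitem{VerchWerner05} R.~Verch and R.~F.~Werner, Distillability and positivity of partial transposes in general quantum field systems, Rev. Math. Phys. \textbf{17}, 545 (2005).

\bibitem{HS18} S.~Hollands and K.~Sanders, \textit{Entanglement Measures and Their Properties in Quantum Field Theory} (Springer, 2018).

\bibitem{LSSW24} L.~van Luijk, R.~Schwonnek, A.~Stottmeister, and R.~F.~Werner, The Schmidt rank for the commuting operator framework, Commun. Math. Phys. \textbf{405}, 152 (2024).

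\bibitem{MBLHG13} T.~Moroder, J.-D.~Bancal, Y.-C.~Liang, M.~Hofmann, and O.~G\"uhne, Device-independent entanglement quantification and related applications, Phys. Rev. Lett. \textbf{111}, 030501 (2013).

\bibitem{Pusey13} M.~F.~Pusey, Negativity and steering: A stronger Peres conjecture, Phys. Rev. A \textbf{88}, 032313 (2013).

\bibitem{B12} F.~Buscemi, All entangled quantum states are nonlocal, Phys. Rev. Lett. \textbf{108}, 200401 (2012).

\bibitem{RMVLT18} D.~Rosset, A.~Martin, E.~Verbanis, C.~C.~W.~Lim, and R.~Thew, Practical measurement-device-independent entanglement quantification, Phys. Rev. A \textbf{98}, 052332 (2018).

\bibitem{AB19} R.~Arnon-Friedman and J.-D.~Bancal, Device-independent certification of one-shot distillable entanglement, New J. Phys. \textbf{21}, 033010 (2019).

\bibitem{JNVWY20} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, $\mathrm{MIP}^{*}=\mathrm{RE}$, arXiv:2001.04383 (2020).

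\bibitem{S01} J.~A.~Smolin, Four-party unlockable bound entangled state, Phys. Rev. A \textbf{63}, 032306 (2001).

\bibitem{DLT02} D.~P.~DiVincenzo, D.~W.~Leung, and B.~M.~Terhal, Quantum data hiding, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).

\bibitem{HHHO05} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim, Secure key from bound entanglement, Phys. Rev. Lett. \textbf{94}, 160502 (2005).

\bibitem{HPHH08} K.~Horodecki, \L.~Pankowski, M.~Horodecki, and P.~Horodecki, Low-dimensional bound entanglement with one-way distillable cryptographic key, IEEE Trans. Inf. Theory \textbf{54}, 2621 (2008).

\bibitem{MY04} D.~Mayers and A.~Yao, Self testing quantum apparatus, Quantum Inf. Comput. \textbf{4}, 273 (2004).

\bibitem{CMV24} R.~Chen, L.~Man\v{c}inska, and J.~Vol\v{c}i\v{c}, All real projective measurements can be self-tested, Nat. Phys. \textbf{20}, 1642 (2024).

\bibitem{MMG09} M.~McKague, M.~Mosca, and N.~Gisin, Simulating quantum systems using real Hilbert spaces, Phys. Rev. Lett. \textbf{102}, 020505 (2009).

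\bibitem{BSCA18} J.~Bowles, I.~\v{S}upi\'c, D.~Cavalcanti, and A.~Ac\'in, Device-independent entanglement certification of all entangled states, Phys. Rev. Lett. \textbf{121}, 180503 (2018).

\bibitem{DW05} I.~Devetak and A.~Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{HJW93} L.~P.~Hughston, R.~Jozsa, and W.~K.~Wootters, A complete classification of quantum ensembles having a given density matrix, Phys. Lett. A \textbf{183}, 14 (1993).

\bibitem{A69} W.~B.~Arveson, Subalgebras of $C^{*}$-algebras, Acta Math. \textbf{123}, 141 (1969).

\bibitem{BCCRR10} M.~Berta, M.~Christandl, R.~Colbeck, J.~M.~Renes, and R.~Renner, The uncertainty principle in the presence of quantum memory, Nat. Phys. \textbf{6}, 659 (2010).

\bibitem{JRS09} R.~Jain, J.~Radhakrishnan, and P.~Sen, A property of quantum relative entropy with an application to privacy in quantum communication, J. ACM \textbf{56}, 33 (2009).

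\bibitem{JN12} R.~Jain and A.~Nayak, Short proofs of the quantum substate theorem, IEEE Trans. Inf. Theory \textbf{58}, 3664 (2012).

\bibitem{CS73} P.~J.~Cameron and J.~J.~Seidel, Quadratic forms over $GF(2)$, Indag. Math. \textbf{35}, 1 (1973).

\bibitem{Y16} H.~Yuen, A parallel repetition theorem for all entangled games, in \textit{Proceedings of ICALP 2016}, arXiv:1604.04340.

\bibitem{Pironio05} S.~Pironio, Lifting Bell inequalities, J. Math. Phys. \textbf{46}, 062112 (2005).

\bibitem{VT99} G.~Vidal and R.~Tarrach, Robustness of entanglement, Phys. Rev. A \textbf{59}, 141 (1999).

\bibitem{H79} U.~Haagerup, An example of a non nuclear $C^{*}$-algebra, which has the metric approximation property, Invent. Math. \textbf{50}, 279 (1979).

\bibitem{K59} H.~Kesten, Symmetric random walks on groups, Trans. Amer. Math. Soc. \textbf{92}, 336 (1959).

\bibitem{VB14} T.~V\'ertesi and N.~Brunner, Disproving the Peres conjecture by showing Bell nonlocality from bound entanglement, Nat. Commun. \textbf{5}, 5297 (2014).

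\end{thebibliography}

\end{document}
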